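# Infinite networks: The time scale of price oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether local prices that follow excess demand reach the equilibrium of a minimal cost flow problem in an infinite network. Consumption and total capacity per consumer are assumed square integrable, and a square integrable equilibrium is assumed to exist. If the consumers have equal weight and at most two neighbours, the prices converge in norm. With three neighbours they need not, and we determine exactly how fast they can keep changing. In some network the prices change by a fixed amount between all sufficiently late consecutive dates $T_n$ if and only if $\sum 1/\log(T_{n+1}/T_n)<\infty$. The prices at these dates can then be made close to independent random variables.

**Keywords:** Minimal cost flow problem, infinite networks, price adjustment, gradient flows.

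## 1 The main result

In a finite network a minimal cost flow can be supported by prices. Carriers fill an arc if the price difference along it exceeds the cost of transport, and leave it empty if the difference is smaller. The simplest way to search for such prices is to raise them where demand is unmet and to lower them where there is a surplus. This is steepest ascent for the dual problem, and in a feasible finite network it converges.

Fuchssteiner and Morisse [6] extended the duality to measurable sets of consumers (see also Lovász [13]), and named the study of selforganisation as one of their purposes. We ask how far their theorem can be improved to say that prices find the optimum by themselves, granted that the dual supremum is attained.

Let $(\Omega,\Sigma,m)$ be a probability space of consumers. Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(m)$ and $L^1(m)$. The consumption has a density $b\in L^2(m)$. The capacity $\tau$ is a finite measure on $\Omega\times\Omega$ whose marginals have densities in $L^2(m)$, and the cost $\gamma\ge0$ is in $L^1(\tau)$. Put $\nabla f(\omega_1,\omega_2)=f(\omega_2)-f(\omega_1)$.

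A *flow* is a measurable $\nu:\Omega\times\Omega\to[0,1]$. Its net inflow $D\nu\in L^2(m)$ is defined by $\langle D\nu,f\rangle=\int\nu\,\nabla f\,d\tau$, and it is *admissible* if $D\nu\ge b$. A *price system* is a nonnegative $f\in L^2(m)$. Its consumption cost and optimal transportation profit are
$$C(f)=\langle b,f\rangle,\qquad \rho(f)=\int(\nabla f-\gamma)^+d\tau .$$
The theorem of [6] identifies the minimal cost of an admissible flow with $\sup(C-\rho)$. We call a price system attaining this supremum an *equilibrium*.

A flow is *most profitable* at $f$ if $\nu=1$ where $\nabla f>\gamma$ and $\nu=0$ where $\nabla f<\gamma$. A *trajectory* is a locally absolutely continuous curve of price systems with
$$f_t'=b-D\nu_t+\kappa_t\quad\text{for almost all }t\ge0. \tag{1.1}$$
Here $\nu_t$ is most profitable at $f_t$, and the discarded amount $\kappa_t\ge0$ vanishes where $f_t>0$. Every initial price system determines exactly one trajectory.

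The network has *degree at most $k$* if $\Omega$ is standard Borel and $\tau$ is carried by the edges of a graphing of degree at most $k$. A graphing is an undirected Borel graph in which every Borel involution along edges preserves $m$, so neighbours have equal weight.

If an equilibrium exists, every trajectory converges weakly to one, by Bruck's theorem on convex gradient flows [4]. Baillon [1] constructed a convex functional on Hilbert space for which convergence is not strong. Krengel and Lin [11] found a failure of strong convergence for order preserving operators, without requiring a gradient structure. Closest to our construction is an example of Hendrickx and Olshevsky [8], in which two populations of agents pass each other forever with summable dissipation. We borrow this counter-current idea. Their interactions, however, are chosen as functions of time, whereas our network is fixed.

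**Price adjustment theorem:** *Let $0<T_1<T_2<\cdots$.*

i) *In a network with an equilibrium $p$, every trajectory satisfies*
$$\sum_n\frac{\|f_{T_{n+1}}-f_{T_n}\|^2}{\log(T_{n+1}/T_n)}\le\frac12\|f_0-p\|^2 .$$
*Hence $\liminf\|f_{T_{n+1}}-f_{T_n}\|>0$ is possible only if*
$$\sum_n\frac1{\log(T_{n+1}/T_n)}<\infty. \tag{1.2}$$

ii) *Conversely, assume (1.2) and let $\varepsilon>0$. There is a network of degree three, with unit capacities and $b=0$, $\gamma=0$, whose equilibria are the constant price systems. It has a trajectory with values in $[0,1]$ such that*
$$\|f_{T_n}-\xi_n\|\le\varepsilon\quad\text{for all large }n,$$
*where the $\xi_n$ are independent and uniformly distributed on $[0,1]$. This trajectory stays at distance at least $1/5$ from all equilibria. For almost every consumer, $\liminf f_{T_n}\le\varepsilon$ and $\limsup f_{T_n}\ge1-\varepsilon$.*

iii) *In a network of degree at most two with an equilibrium $p$, every trajectory satisfies*
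$$\|f_T-f_t\|_1\le12\big(\|f_t-p\|^2-\|f_T-p\|^2\big)^{1/2}\qquad(t\le T), \tag{1.3}$$
*and converges in $L^2(m)$ to an equilibrium.*

Part i) follows from a standard energy estimate. The new statements are ii), which shows that its condition on the dates is exact, and iii), which shows that degree three is the least possible. For example, prices can be nearly redrawn at the dates $\exp(n^2\log^2n)$. At the dates $\exp(n^2\log n)$ this is impossible in any network with an equilibrium.

There is a finite counterpart. Call $[t,T]$ a *swing* if $\|f_T-f_t\|_1\ge1/8$. For $V$ consumers we take $m$ uniform and give an arc of capacity $u$ the $\tau$-measure $u/V$.

**Corollary:** *Let a network with $V\ge2$ consumers have integer capacities and consumptions of modulus at most $V$. A trajectory starting within distance $1$ of an equilibrium has at most $24\sqrt{\log V}$ nonoverlapping swings, and at most $96^2$ if the degree is at most two. For infinitely many $V$, some such trajectory in a network of degree three with unit capacities has at least $c\sqrt{\log V}$ nonoverlapping swings, where $c>0$ is absolute.*

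The square root of a logarithm also occurs in the path length bounds of [7] for quadratic functionals. Those concern total length, whereas our lower bound counts moves of a fixed size.

## 2 Principal tools

The functional $\Phi=\rho-C$ is convex and Lipschitz on $L^2(m)$. Restrict it to the cone of price systems. By the sum and chain rules, its subgradients at $f$ are the functions $D\nu-b-\kappa$ with $\nu,\kappa$ as in (1.1). So (1.1) is its gradient flow. By [2, Chapter III], trajectories exist and are unique, $\Phi(f_t)$ has derivative $-\|f_t'\|^2$, and for almost all $t$
$$\langle f_t',g-f_t\rangle\ge\Phi(f_t)-\Phi(g)\quad\text{for all price systems }g. \tag{2.4}$$

We use three further known facts.

**Product formula** (see [9]): *Let $\Psi_0,\dots,\Psi_k$ be proper lower semicontinuous convex functionals on a Hilbert space, all finite at $v_0$. Let $P_j^hv$ minimize $h\Psi_j(u)+\frac12\|u-v\|^2$ over $u$. Then $(P_k^{t/n}\cdots P_0^{t/n})^nv_0$ converges in norm to the value at time $t$ of the gradient flow of $\sum\Psi_j$ from $v_0$.*

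**Upcrossing inequality** (see [5]): *For a submartingale $Z_0,\dots,Z_K$, the expected number of upcrossings of $[a,a+\delta]$ is at most $\big(E(Z_K-a)^+-E(Z_0-a)^+\big)/\delta$.*

**Borel colouring** (see [10]): *A Borel graph of degree at most $k$ has a Borel colouring with $k+1$ colours, and hence a maximal independent set which is Borel.*

**Lemma 1** *Let $p$ be an equilibrium and $R=\|f_0-p\|$. Then $\|f_t-p\|$ is nonincreasing, and*
$$\Phi(f_t)-\Phi(p)\le \frac{R^2}{2t},\qquad\int_0^\infty t\|f_t'\|^2dt\le \frac{R^2}2 .$$

**Proof:** Put $e(t)=\Phi(f_t)-\Phi(p)$. By (2.4), $0\le e(t)\le-\frac12\frac d{dt}\|f_t-p\|^2$, so $\int_0^\infty e\le R^2/2$. Since $e$ is nonincreasing, $e(t)\le R^2/2t$. Hence $e(t)=\int_t^\infty\|f_s'\|^2ds$, and Fubini's theorem gives the last claim. ■

Part i) of the theorem follows by summing the Cauchy–Schwarz inequality
$$\Big(\int_S^T\|f_t'\|\,dt\Big)^2\le\log(T/S)\int_S^Tt\|f_t'\|^2dt. \tag{2.5}$$

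The next lemma says that a plan in which the carriers forgo little profit stays close to the true trajectory. It is an estimate of the kind underlying the Brezis–Ekeland principle [3].

**Lemma 2** *Let $g_t$ be a curve of price systems with $g_t'=b-D\nu$ for some flow $\nu$. Define its lost profit by $\ell(t)=\rho(g_t)-\int\nu(\nabla g_t-\gamma)\,d\tau$. Then every trajectory satisfies $\frac d{dt}\|f_t-g_t\|^2\le2\ell(t)$ almost everywhere.*

**Proof:** By (2.4), $\langle f',f-g\rangle\le\Phi(g)-\Phi(f)$. Since $\int\nu(\nabla f-\gamma)\,d\tau\le\rho(f)$, we also have $-\langle g',f-g\rangle\le\Phi(f)-\Phi(g)+\ell$. Add the two inequalities. ■

For a real function on a finite path or cycle, an *elementary step* is one of two operations:

* the values $\alpha,\beta$ at two neighbours are replaced by $(1-\theta)\alpha+\theta\beta$ and $\theta\alpha+(1-\theta)\beta$, where $0\le\theta\le\frac12$;
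* one value is multiplied by a number in $[0,1]$.

**Lemma 3** *Let $v^0,\dots,v^K$ be successive results of elementary steps. Then, for the normalized counting measure,*
$$\|v^0-v^K\|_1\le12\big(\|v^0\|^2-\|v^K\|^2\big)^{1/2}.$$

**Proof:** It suffices to treat paths. A cycle can be unrolled into a path of $L$ periods, with each step performed in every period. The values stay bounded and agree with the periodic ones except at the $K$ nodes nearest each end. Then let $L\to\infty$.

Number the nodes of the path $1,2,\dots$ and reverse time by putting $w^k=(v^{K-k})^+$. We use a version of the stirring process (see [12]). Place a token on each node. When a step of the first kind is undone, the two tokens concerned exchange places with probability $\theta$, independently of the past. The *value* of a token at time $k$ is $w^k$ at its position. By convexity of the positive part, this value is a submartingale.

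Interpolate the values linearly in time, which creates no new upcrossings. Since $\theta\le\frac12$, a step does not reverse the order of the two node values. Thus two tokens which exchange places have equal values at some instant of that step. We regard the exchange as happening at that instant.

Fix $\delta>0$, and let $U(a)$ be the total number of upcrossings of $[a,a+\delta]$ by all tokens. For $a\ge0$ put $S=\{x: w^0(x)\le a,\ w^K(x)\ge a+3\delta\}$. We claim that in every realization
$$|S|\le U(a)+U(a+\delta)+U(a+2\delta). \tag{2.6}$$

Let $x_1<\dots<x_r$ be those $x\in S$ for which the token starting at $x$ always stays below $a+\delta$ and the token ending at $x$ always stays above $a+2\delta$. Call these tokens *low* and *high* respectively, and all others *unmarked*. Clearly $|S|-r\le U(a)+U(a+2\delta)$. A low and a high token never exchange places, so the left-to-right pattern of low and high tokens does not change.

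Suppose the $j$-th low token is immediately followed in this pattern by the $l$-th high token, where $j\ge l$. At the start, $x_j-j-(l-1)$ unmarked tokens lie to the left of the $j$-th low token. At the end, $x_l-j-l$ lie to the left of the $l$-th high token. So at least
$$x_j-x_l+1\ge j-l+1$$
unmarked tokens pass through this gap from left to right. Each enters by an exchange with a low token and leaves by an exchange with a high token. It therefore upcrosses $[a+\delta,a+2\delta]$ while in the gap. By symmetry, a gap where the $l$-th high token is followed by the $j$-th low token, with $l\ge j$, yields $l-j+1$ upcrossings. The stays of one token in different gaps do not overlap, so these counts add.

If the $k$-th low token is left of the $k$-th high token, there is a gap of the first type between them, with $l\le k\le j$. Otherwise there is one of the second type, with $j\le k\le l$. These index intervals cover $\{1,\dots,r\}$. Hence $r\le U(a+\delta)$, which proves (2.6).

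Take expectations in (2.6), integrate over $a\ge0$, and apply the upcrossing inequality. With $\Delta_+=\|w^K\|^2-\|w^0\|^2$ we obtain
$$\|(w^K-w^0-3\delta)^+\|_1\le\frac{3\Delta_+}{2\delta}.$$
Optimizing $\delta$ gives $\|(w^K-w^0)^+\|_1\le3\sqrt{2\Delta_+}$. Since $\sum w^K\ge\sum w^0$, it follows that $\|w^K-w^0\|_1\le6\sqrt{2\Delta_+}$. The negative parts satisfy the same bound with a quantity $\Delta_-$, and $\Delta_++\Delta_-=\|v^0\|^2-\|v^K\|^2$. Adding the two bounds proves the lemma. ■

## 3 Convergence in degree two

Let $p$ be an equilibrium. Then $b=D\nu^*-\kappa^*$, where $\nu^*$ is most profitable at $p$, $\kappa^*\ge0$ and $\kappa^*p=0$. By Borel colouring of the line graph, split the edges into three matchings $E_1,E_2,E_3$. The curve $v_t=f_t-p$ is the gradient flow of $\Psi_0+\dots+\Psi_3$, where
$$\Psi_j(v)=\int_{E_j}\Big[(\nabla p+\nabla v-\gamma)^+-(\nabla p-\gamma)^+-\nu^*\nabla v\Big]d\tau\qquad(j=1,2,3),$$
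and $\Psi_0(v)$ equals $\langle\kappa^*,v\rangle$ if $v\ge-p$ and $+\infty$ otherwise.

All the integrands are convex and minimal at zero. Hence $P_0^h$ moves each value towards zero without passing it. For $j\ge1$, the map $P_j^h$ acts separately on each edge of $E_j$. Since the endpoints have equal weight, it preserves their sum and multiplies their difference by a number in $[0,1]$. So all four maps consist of elementary steps.

If all components are finite, average Lemma 3 over them and use Jensen's inequality. This proves the inequality of Lemma 3, in the norms of $m$, for every finite composition of the maps $P_j^h$.

In general, delete from the infinite components a maximal Borel set of edges at mutual distance at least $L$. The remaining components are finite, and the endpoints of the deleted edges have measure $O(1/L)$. The modified maps are nonexpansive and converge strongly to the original ones as $L\to\infty$. So the inequality holds for the original compositions too, and the product formula gives (1.3).

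Since $\|v_t\|$ is nonincreasing, (1.3) shows that $v_t$ converges in $L^1(m)$. For $c>0$, elementary steps do not increase $\|(|v|-c)^+\|$, and by the same approximation neither does the flow. Thus the functions $v_t^2$ are uniformly integrable, and convergence holds in $L^2(m)$. By Lemma 1 the limit of $f_t$ is an equilibrium. This proves iii). ■

## 4 Construction of the oscillating network

The plan is to merge two equal populations repeatedly, so that one ends with the upper half of the prices and the other with the lower half. Only consumers with nearly equal prices trade, and an arc is never profitable again after its use.

**The network.** Let $X$ be the group of $2$-adic integers with Haar probability measure $\lambda$. For $n\ge1$ choose a power of two $M_n$ with $2\le M_n\le2^n$, such that $\sum1/M_n<\infty$. In *stage* $n$ put $M=M_n$ and $Q=2^n/M$, and write $x\in X$ uniquely as
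$$x=[r,i,y,x']:=r+Qi+2^ny+2^{n+1}x',$$
with $0\le r<Q$, $0\le i<M$, $y\in\{0,1\}$ and $x'\in X$. This stage has *rounds* $s=0,\dots,M/2-1$. To round $s$ belong the set and the map
$$A=\{[r,i,1,x']:i\le M-2s-2\},\qquad\sigma[r,i,1,x']=[Q-1-r,\ i+2s+1,\ 0,\ x'].$$
Number the rounds of all stages consecutively by $k=1,2,\dots$. Add a round $0$, in which $A_0$ is the set of odd elements and $\sigma_0x=x-1$. Each $\sigma_k$ is a measure preserving bijection of $A_k$ onto a set disjoint from $A_k$.

Choose integers $1\le e_0<e_1<\cdots$. The sets $B_k=\{z\in X:z\equiv2^{e_k-1}\bmod 2^{e_k}\}$ are disjoint and have measure $2^{-e_k}$. On $\Omega=X\times X$, with $m=\lambda\otimes\lambda$, take

* the *line arcs* $(x,z)\to(x,z+1)$;
* the *arcs of round $k$*, $(x,z)\to(\sigma_kx,z)$ for $x\in A_k$ and $z\in B_k$.

All capacities are one, meaning that on each family of arcs $\tau$ is the image of $m$ restricted to the tails. Every consumer meets at most three arcs. Put $b=0$ and $\gamma=0$, so that $\Phi=\rho$.

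An equilibrium $p$ is characterized by $\nabla p\le0$ almost everywhere. The two sides of $p(x,z+1)\le p(x,z)$ have the same integral and are therefore equal. Since addition of $1$ is ergodic on $X$, $p$ depends only on $x$. If the lowest nonzero digit of $x$ has position $n\ge1$, the last round of stage $n$ sends $x$ to $x-1$. Round $0$ does the same for odd $x$. So $p(x-1)\le p(x)$ almost everywhere, and $p$ is constant by the same argument.

Truncation at $0$ or $1$ does not increase $\rho$. Hence the unconstrained gradient flow of $\rho$ on $L^2(m)$ does not increase $\|f^-\|$ or $\|(f-1)^+\|$. For initial values in $[0,1]$ it therefore stays in $[0,1]$ and coincides with the trajectory.

**The planned prices.** In stage $n$, for real $s\in[0,M/2]$, define
$$G_{n,s}[r,i,y,x']=\frac1M\begin{cases}\min\big(i+s,\ \lfloor i/2\rfloor+M/2\big)&\text{if }y=1,\\ \max\big(i-s,\ \lfloor i/2\rfloor\big)&\text{if }y=0.\end{cases}$$
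We regard this as a function on $\Omega$ which does not depend on $z$. Put $u_n(x)=(x\bmod2^n)/2^n$. We need three properties.

(a) $G_{n,0}$ and $G_{n,M/2}$ are $u_n$ and $u_{n+1}$, rounded down to multiples of $1/M$. This is immediate from the definition.

(b) Between the integers $s$ and $s+1$, the function $G$ rises linearly by $1/M$ on $A$, falls linearly by $1/M$ on $\sigma A$, and is unchanged elsewhere. Indeed, a point with $y=1$ still moves exactly when $i\le M-2s-2$, and a point with $y=0$ exactly when $i\ge2s+1$. In this round $x\in A$ and $\sigma x$ exchange the values $(i+s)/M$ and $(i+s+1)/M$.

(c) For $x\in A_k$, we have $G(\sigma_kx)\le G(x)$ at all times after round $k$. For the rest of that stage this holds because $G(x)$ does not fall and $G(\sigma_kx)$ does not rise. For later stages, note that at the highest digit where the two points differ, $x$ has the digit $1$. So they have the same $y$, and $i(x)\ge i(\sigma_kx)$. Finally, $G$ is nondecreasing in $i$.

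Put $h_k=1/M_n$ if round $k$ belongs to stage $n$. Fix $N$ so large that
$$\eta:=\sum_{n\ge N}1/M_n\le1/9.$$
Let $g_t$ run through the stages $N,N+1,\dots$, starting at time $0$ and traversing round $k$ at constant speed in time $2^{e_k}h_k$. By (a), $g$ jumps only between stages, and there by at most $h_k+h_{k+1}$ in the supremum norm. Let $f_t$ be the trajectory with $f_0=g_0$.

**Lemma 4** *We have $\|f_t-g_t\|^2\le18\eta$ for all $t$. Throughout the first round of any stage $n\ge N$, we have $\|f_t-u_n\|\le5\sqrt\eta$.*

**Proof:** Consider round $k$. The function $\beta(z)=2^{-e_k}\big((z-2^{e_k-1})\bmod2^{e_k}\big)$ takes values in $[0,1)$ and satisfies
$$\beta(z-1)-\beta(z)=\chi_{B_k}(z)-2^{-e_k}.$$
Let $\nu=1$ on the arcs of round $k$. On the line arc leaving $(x,z)$, let $\nu=\beta(z)$ if $x\in A_k$ and $\nu=1-\beta(z)$ if $x\in\sigma_kA_k$. Let $\nu=0$ elsewhere. By (b),
$$-D\nu=2^{-e_k}(\chi_{A_k}-\chi_{\sigma_kA_k})=g_t'.$$

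The lost profit is $\ell=\int\big((\nabla g)^+-\nu\nabla g\big)d\tau$. Line arcs contribute nothing, since $\nabla g=0$ there. Arcs of earlier rounds contribute nothing, by (c).

On the arcs of a round $j\ge k$ we have $|\nabla g|\le h_j$ during round $j$. Between the present time and that round, each planned price changes by at most $3(h_k+\dots+h_j)$. So at present $|\nabla g|\le7(h_k+\dots+h_j)$ on these arcs. Their measure is at most $2^{-e_j-1}\le2^{-e_k}2^{k-j-1}$. Hence
$$\int_{\text{round }k}\ell\,dt\le7h_k\sum_{j\ge k}2^{k-j-1}(h_k+\dots+h_j)=7\sum_{l\ge0}2^{-l}h_kh_{k+l}.$$
Over the stages $n\ge N$ we have $\sum h_k^2=\eta/2$. By Cauchy–Schwarz, the total lost profit is at most $7\eta$. By Lemma 2, the rounds increase $\|f-g\|^2$ by at most $14\eta$ altogether.

The jumps have total size at most $2\eta$. Since all prices lie in $[0,1]$, they add at most $4\eta$. This proves the first claim. In the first round of stage $n$ we have $|g_t-u_n|\le2/M_n\le2\eta$, and $\sqrt{18\eta}+2\eta\le5\sqrt\eta$. ■

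**Proof of ii).** Choose $q\ge1$ with $2^{-q}\le\varepsilon/2$. Insert $q-1$ dates in geometric progression between consecutive $T_n$. This gives a sequence $(t_n)$ with $t_{qn}=T_n$ which still satisfies (1.2). In particular $t_{n+1}/t_n\to\infty$. So there is an $N_0$ such that $t_{n+1}\ge16t_n$ and $t_n\ge2^n$ for $n\ge N_0$.

For $n<N_0$ take $M_n=2$, and put $e_k=k+1$ for $k<N_0$. For $n\ge N_0$, let $M_n$ be the largest power of two not exceeding $\min\big(2^n,\log_4(t_{n+1}/t_n)\big)$. Then $\sum1/M_n<\infty$. Give the rounds of stage $n\ge N_0$ consecutive exponents, beginning with $a_n=\lceil\log_2(M_nt_n)\rceil>n$. The exponents increase strictly, because
$$2^{a_n+M_n/2}\le2M_n2^{M_n/2}\,t_n\le4^{M_n}t_n\le t_{n+1}\le2^{a_{n+1}}.$$

Take $N\ge N_0$ with $5\sqrt\eta\le\min(\varepsilon/2,1/20)$. The rounds up to the end of stage $n$ together last less than $2^{a_n+M_n/2}\le t_{n+1}$. The first round of stage $n$ lasts at least $t_n$. Thus $t_n$ falls in the first round of stage $n$ for every $n\ge N$, and Lemma 4 gives
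$$\|f_{T_n}-u_{qn}\|\le\varepsilon/2\quad\text{for large }n.$$
The $q$ leading binary digits of $u_{qn}$ are the digits of $x$ in positions $q(n-1),\dots,qn-1$, and these blocks are independent. Keep them, and take all further digits from disjoint infinite sets of digits of $z$. This yields independent uniform variables $\xi_n$ with $|\xi_n-u_{qn}|\le2^{-q}$, as required.

By (b), at the start of each round $g$ is uniformly distributed on the multiples of $1/M_n$ in $[0,1)$. Its standard deviation is then at least $1/4$. So the distance of $f_t$ from the constants is always at least $1/4-\eta-\sqrt{18\eta}\ge1/5$.

Lemma 1 gives $\sum\rho(f_{T_n})\le\sum1/(2T_n)<\infty$, so $(\nabla f_{T_n})^+\to0$ $\tau$-almost everywhere. Therefore $\limsup f_{T_n}$ is an equilibrium, and hence a constant $c$. By dominated convergence, $\|(f_{T_n}-c)^+\|\to0$. Since $\|(\xi_n-c)^+\|^2=(1-c)^3/3$, we get $1-c\le(3\varepsilon^2)^{1/3}$. In the same way $\liminf f_{T_n}\le(3\varepsilon^2)^{1/3}$. Running the construction with a smaller $\varepsilon$ gives the stated bounds. ■

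The vanishing of $b$ and $\gamma$ is inessential. Given a bounded price system $p$, reverse the arcs with $\nabla p<0$ and give every arc the cost $|\nabla p|$. Let $b$ be the net inflow obtained by filling exactly the reversed arcs. The new functional $\Phi(f)$ differs from the old $\rho(f-p)$ by a constant. So $p+f_t$ is a nonconvergent trajectory of the new network.

**Proof of the Corollary.** The bound in degree two follows by squaring and summing (1.3).

For the general bound, let $R\le1$ be the initial distance from an equilibrium; we may assume $R>0$. The functional $\Phi$ is $2V^2$-Lipschitz, so $\|f_t'\|\le2V^2$. If $f$ is not an equilibrium, some feasible direction $h$ has a negative directional derivative $\Phi'(f;h)$. Decomposing $h$ into level sets gives
$$\Phi'(f;h)=\int_0^\infty\big(\Phi'(f;\chi_{\{h>a\}})+\Phi'(f;-\chi_{\{h<-a\}})\big)\,da .$$
So some feasible direction $\pm\chi_S$ has a negative derivative, which by integrality is at most $-1/V$. By (2.4), $\|f_t'\|\ge1/V$ until an equilibrium is reached. By Lemma 1 this happens by time $VR$. Splitting at time $R/(2V^2)$ and using (2.5), we bound the length of the trajectory by
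$$R+R\sqrt{\tfrac12\log(2V^3)}\le3\sqrt{\log V}.$$
Each swing uses length at least $1/8$.

For the lower bound, let $d\ge14$, $M=2^d$ and $K=2^{d-13}$. Take $M_n=\min(2^n,M)$, $e_k=k+1$ and $N=d$, and omit all stages after $d+K-1$. The construction then depends only on $x\bmod2^{d+K}$ and on $z\bmod2^e$, with $e\le1+(d+K)M/2$. It defines a finite network with $\log V=O(K^2)$.

The proof of Lemma 4 applies to the $K$ remaining stages with $\eta=K/M$, so that $5\sqrt\eta\le1/16$. Since $u_{n+1}-u_n=(y-u_n)/2$, we have $\|u_{n+1}-u_n\|_1=1/4$. Each of the first $K-1$ of these stages is therefore a swing. ■

## References

[1] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, 28:369–376, 1978.

[2] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

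[3] H. Brezis and I. Ekeland. Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps. *C. R. Acad. Sci. Paris Sér. A*, 282:971–974, 1976.

[4] R.E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis*, 18:15–26, 1975.

[5] R. Durrett. *Probability: Theory and Examples.* Fifth edition, Cambridge University Press, 2019.

[6] B. Fuchssteiner and K. Morisse. Infinite networks: Minimal cost flows. *Applied Mathematics Letters*, 9:89–93, 1996.

[7] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021. arXiv:1908.01089.

[8] J.M. Hendrickx and A. Olshevsky. On symmetric continuum opinion dynamics. *SIAM Journal on Control and Optimization*, 54, 2016. arXiv:1311.0355.

[9] T. Kato and K. Masuda. Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. *Journal of the Mathematical Society of Japan*, 30:169–178, 1978.

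[10] A.S. Kechris, S. Solecki and S. Todorcevic. Borel chromatic numbers. *Advances in Mathematics*, 141:1–44, 1999.

[11] U. Krengel and M. Lin. Order preserving nonexpansive operators in $L_1$. *Israel Journal of Mathematics*, 58:170–192, 1987.

[12] T.M. Liggett. *Interacting Particle Systems.* Springer, New York, 1985.

[13] L. Lovász. Flows on measurable spaces. *Geometric and Functional Analysis*, 31:402–437, 2021.
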